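# An Exact Lower Bound for Adaptive Scalar Quantization with One Measurement per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a standard Gaussian vector in $\mathbb R^d$. An adaptive encoder quantizes $d$ linear measurements of $X$ into intervals, choosing each direction and its thresholds from the earlier outputs. We prove that every such encoder can be replaced by one that reads the coordinates of $X$ in turn, has the same output distribution, and has no larger mean-squared error under optimal decoding. In particular, with $k$ levels per measurement, every decoder satisfies

$$\mathbb E|X-\hat X|^2\;\ge\; d\,\mathcal C(\varphi,k)$$

for all $d$ and $k$, where $\mathcal C(\varphi,k)$ is the Gaussian Lloyd–Max error. This bound is attained, and the corresponding bound under entropy coding is also sharp. The proof rests on a new inequality for the centroids of parallel slabs under a strongly log-concave measure.

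We give two applications to this class of encoders. TurboQuant is asymptotically minimax for inputs with norm in $[1-\delta,1]$, where $1/d\ll\delta\ll1$. For correlated Gaussian sources at high resolution, the loss of $\frac12\log_2(\pi e/6)\approx0.25$ bit per coordinate is unavoidable, uniformly in the dimension.

## 1 Background

Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal variable $Z$. For a random vector, write $\operatorname{Var}(X)=\mathbb E|X-\mathbb EX|^2$. The least error of any decoder that observes $Y$ is

$$\operatorname{mmse}(X\mid Y)=\operatorname{Var}(X)-\operatorname{Var}(\mathbb E[X\mid Y]). \tag{1}$$

A *scalar quantizer* $Q$ divides $\mathbb R$ into finitely or countably many intervals, called *cells*, and reports the cell containing its input. Two benchmarks describe its performance.

- The *Lloyd–Max error* $\mathcal C(f,k)$ is the minimum of $\operatorname{mmse}(U\mid Q(U))$, for $U\sim f$, over quantizers with at most $k$ cells.
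- The *entropy-coded rate* $\mathcal R(D)$ is the infimum of the average entropy of $Q(Z)$ over randomly chosen quantizers, independent of $Z$, whose average error is at most $D$. The random choice allows time-sharing.

TurboQuant [2], like the earlier EDEN [3], rotates a unit vector at random and applies a Lloyd–Max quantizer to each coordinate. In high dimension its error tends to $\mathcal C(\varphi,k)$, which is asymptotic to $\frac{\sqrt3\pi}{2}k^{-2}$ by the Panter–Dite formula [4]. Baghal [1] supplies a finite-$k$ upper bound for the scalar step. The lower bound in [2] is Shannon's $k^{-2}$, smaller by a factor of about $2.72$ at high rate. We ask whether any of this gap can be recovered by using the same $d$ scalar quantizations more cleverly.

An **adaptive encoder** on $\mathbb R^d$ works in $d$ rounds. In round $i$ it chooses a unit vector $a_i$ and a scalar quantizer $Q_i$ as functions of $Y_1,\dots,Y_{i-1}$, and outputs

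$$Y_i=Q_i(\langle a_i,X\rangle).$$

The decoder is an arbitrary function of $Y=(Y_1,\dots,Y_d)$. Both sides may use a shared random seed independent of $X$, and errors and entropies are then conditional on the seed. The encoder is *coordinatewise* if $a_i$ is always the $i$th standard basis vector.

This class contains transform coding with any square matrix, predictive coding, and error-feedback rounding on fixed grids, as in GPTQ [5]. Our theorems do not cover more than $d$ measurements, or cells that are not intervals.

The closest earlier optimality results restrict both the encoder and the decoder. Goyal, Zhuang and Vetterli [6] show that the Karhunen–Loève transform is optimal among orthogonal transforms for Gaussian transform coding at every rate. Shevchenko, Kögler, Hassani and Mondelli [7] allow any fixed matrix with at most $d$ unit rows, followed by an odd scalar nonlinearity and a linear decoder. They show that orthogonal rows are optimal for a standard Gaussian source. Here the measurements are adaptive and the decoder is unrestricted.

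## 2 An Exact Lower Bound

**Theorem 1.** *Let $X\sim N(0,I_d)$, and let $Y$ be the output of an adaptive encoder with $d$ rounds. There is a coordinatewise encoder whose output $Y^*$ has the same law as $Y$, given the seed, and satisfies*

$$\operatorname{mmse}(X\mid Y^*)\le\operatorname{mmse}(X\mid Y). \tag{2}$$

*Consequently:*

*(i) If round $i$ always uses at most $k_i$ cells, then*
$$\operatorname{mmse}(X\mid Y)\ge\sum_{i=1}^d\mathcal C(\varphi,k_i).$$

*(ii) If $\operatorname{mmse}(X\mid Y)\le dD$, then $H(Y)\ge d\,\mathcal R(D)$.*

*Both bounds are sharp, already for non-adaptive quantization of the coordinates.*

Call a random vector *strongly log-concave* if it has a density $\rho$ such that $\rho(x)e^{|x|^2/2}$ is log-concave. A standard Gaussian conditioned on a convex set of positive measure is an example. We deduce Theorem 1 from a bound on what a single round can reveal about such a vector.

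**Proposition 1.** *Let $X$ be strongly log-concave in $\mathbb R^d$, and let $U=\langle a,X\rangle$ for a unit vector $a$. Let $F$ be the distribution function of $U$, so that $Z=\Phi^{-1}(F(U))$ is standard normal. For every scalar quantizer $Q$,*

$$\operatorname{Var}\big(\mathbb E[X\mid Q(U)]\big)\;\le\;\operatorname{Var}\big(\mathbb E[Z\mid Q(U)]\big). \tag{3}$$

In words, the centroids of parallel slabs have no more variance than the centroids of Gaussian intervals with the same masses.

For two cells, (3) follows from the comparison theorems of Caffarelli [8] or Hargé [9], by projecting onto the line through the two centroids. Three or more centroids need not be collinear. An argument must then use that the cuts are parallel: three $120^\circ$ sectors of a planar Gaussian have centroid variance $27/(8\pi)>1$, whereas the right side of (3) is at most $1$.

Our main outside tool is Prékopa's theorem [10], which says that marginals of log-concave functions are log-concave. The argument has five steps.

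**Step 1: Control the centroids of the sections.** It suffices to treat finitely many cells, each of positive probability. For a countable partition, keep only the endpoints of the first $n$ cells in some enumeration and use $L^2$ martingale convergence on both sides of (3).

We may also replace $X$ by $\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,N$, where $N$ is an independent standard Gaussian vector. This is a marginal of a rotation of $(X,N)$, so it is strongly log-concave by Prékopa's theorem. As $\varepsilon\to0$, the cell probabilities and centroids converge, and hence so do both sides of (3).

After this smoothing, $U$ has a smooth positive density $f=e^{-V}$ with $0\le V''\le1/\varepsilon$. The curve

$$c(u)=\mathbb E[X\mid U=u]\in\mathbb R^d$$

is also smooth.

**Lemma 1.** *For all $u,u'\in\mathbb R$,*

$$\tfrac12|c(u)-c(u')|^2\le V(u)-V(u')-V'(u')(u-u'). \tag{4}$$

*In particular, $|c'|^2\le V''$.*

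*Proof.* For $\theta\in\mathbb R^d$, define

$$\Psi(u,\theta)=-\log\int_{\langle a,x\rangle=u}\rho(x)\,e^{\langle\theta,x\rangle-|\theta|^2/2}\,dx.$$

The integrand equals $\rho(x)e^{|x|^2/2}e^{-|x-\theta|^2/2}$, which is jointly log-concave in $(x,\theta)$. Thus $\Psi$ is convex. Its value at $(u',0)$ is $V(u')$, and its gradient there is $(V'(u'),-c(u'))$. The tangent plane and Jensen's inequality give, respectively,

$$V(u')+V'(u')(u-u')-\langle\theta,c(u')\rangle\;\le\;\Psi(u,\theta)\;\le\;V(u)-\langle\theta,c(u)\rangle+\tfrac12|\theta|^2.$$

Taking $\theta=c(u)-c(u')$ proves (4). Divide by $(u-u')^2$ and let $u\to u'$ for the last claim. □

The bound $|c'|^2\le V''$ and the Brascamp–Lieb inequality [11] already give $\operatorname{Var}(c(U))\le1$, which is the limit of (3) for infinitely fine cells. For general cells we also need the two-point bound (4).

**Step 2: Pass to Gaussian coordinates.** Put

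$$T=F^{-1}\circ\Phi,\qquad \ell=\log T',\qquad g=c\circ T.$$

Then $U=T(Z)$ and $g(Z)=\mathbb E[X\mid Z]$. We differentiate the change-of-variables formula, a device familiar from [8] and from Kolesnikov [12]. Since $f(T)T'=\varphi$,

$$V(T)=\frac{z^2}{2}+\ell+\text{const},\qquad V'(T)T'=z+\ell',\qquad V''(T)T'^2=1+\ell''-z\ell'-\ell'^2. \tag{5}$$

Lemma 1 therefore gives

$$|g'|^2-1\le\ell''-z\ell'. \tag{6}$$

We record growth bounds to justify the integrations below. Convexity of $V$ gives $-f/F\le V'\le f/(1-F)$, and hence

$$-\frac{\varphi}{\Phi}\le z+\ell'\le\frac{\varphi}{1-\Phi}.$$

So $\ell'=O(1+|z|)$. Because $|V'|$ is bounded away from zero near $\pm\infty$, (5) also gives $T'=O(1+|z|)$. Since $V''\le1/\varepsilon$, the functions $T,\ell,\ell'',g$ and $g'$ all have at most polynomial growth.

If $g$ were $1$-Lipschitz, (3) would be immediate. We prove an averaged substitute. For $y<z$, define

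$$\Delta(y,z)=\frac{|g(z)-g(y)|^2}{z-y}-(z-y).$$

This function has polynomial growth and extends continuously by zero to $y=z$. The Cauchy–Schwarz inequality gives

$$\Delta(y,z)\le\int_y^z\big(|g'|^2-1\big),\qquad \Delta(y,z)\le\Delta(y,t)+\Delta(t,z)\quad(y<t<z). \tag{7}$$

**Step 3: Bound $\Delta$ on a half-line.** Define

$$A_+(t)=\int_t^\infty\Delta(t,z)\varphi(z)\,dz,\qquad A_-(t)=\int_{-\infty}^t\Delta(y,t)\varphi(y)\,dy.$$

**Lemma 2.** *If $\ell'(t)\ge0$, then $A_+(t)\le0$. If $\ell'(t)\le0$, then $A_-(t)\le0$.*

*Proof.* Replacing $a$ by $-a$ replaces $g(z)$ and $\ell(z)$ by $g(-z)$ and $\ell(-z)$. It is therefore enough to prove the first statement. Fix $t$. We average the bounds (4) and (6), with a weight chosen so that $\ell$ survives only in a boundary term.

*The weight.* The function

$$S(x)=\mathbb E(Z-x)_+^2=(1+x^2)(1-\Phi(x))-x\varphi(x)$$

is positive and decreasing, and satisfies $S''+xS'=2S$. Let $\nu(s)=S(t+s)/S(t)$. For $z\ge t$, set

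$$w(z)=\int_0^\infty e^{-(z-t)s}\nu(s)\,ds,\qquad \tau(z)=(z-t)w(z).$$

On $[0,\infty)$ we have $0<\nu\le1$, and $\nu$ has Gaussian decay. Hence $w$ and its derivatives are bounded, and

$$w'\le0,\qquad0\le\tau\le1.$$

Two integrations by parts give

$$\tau-1=\int_0^\infty e^{-(z-t)s}\nu'\,ds,\qquad (z-t)(\tau-1)=\nu'(0)+\int_0^\infty e^{-(z-t)s}\nu''\,ds.$$

Consequently,

$$\tau'+2w-z(\tau-1)=-\nu'(0)+\int_0^\infty e^{-(z-t)s}\big[2\nu-(s+t)\nu'-\nu''\big]\,ds=-\nu'(0).$$

Differentiating in $z$, we obtain

$$\tau''-z\tau'+1-\tau+2w'=0. \tag{8}$$

*The part with weight $1-\tau$.* Let $\chi(y)=\int_y^\infty(1-\tau)\varphi\ge0$. By (6), (7), Fubini's theorem and integration by parts,

$$\begin{aligned}
\int_t^\infty(1-\tau)\Delta(t,z)\varphi\,dz
&\le\int_t^\infty\chi\,(\ell''-y\ell')\,dy\\
&=-\chi(t)\ell'(t)+\int_t^\infty\ell'\,\big[(1-\tau)\varphi-y\chi\big]\,dy.
\end{aligned} \tag{9}$$

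*The part with weight $\tau$.* Apply (4) with $u=T(t)$ and $u'=T(z)$. By (5),

$$\tfrac12|g(z)-g(t)|^2\le\frac{t^2-z^2}{2}-\int_t^z\ell'+V'(T(z))\big(T(z)-T(t)\big). \tag{10}$$

We will integrate this against $w\varphi$. For the last term, use $\varphi\,V'(T)=-(f\circ T)'$ to get

$$\int_t^\infty w\varphi\,V'(T)\big(T-T(t)\big)\,dz=\int_t^\infty w\varphi\,dz+\int_t^\infty w'f(T)\big(T-T(t)\big)\,dz. \tag{11}$$

The boundary term at infinity vanishes because $uf(u)\to0$. The inequality $e^x\ge1+x$ gives

$$f(T(z))\big(T(z)-T(t)\big)=\varphi(z)\int_t^ze^{\ell(y)-\ell(z)}\,dy\ge\varphi(z)\Big[z-t-\int_t^z(y-t)\ell'(y)\,dy\Big].$$

Since $w'\le0$ and $w+(z-t)w'=\tau'$, the quantity (11) is at most

$$\int_t^\infty\tau'\varphi\,dz-\int_t^\infty w'(z)\varphi(z)\int_t^z(y-t)\ell'(y)\,dy\,dz.$$

Moreover, $\int_t^\infty\tau'\varphi=\int_t^\infty z\tau\varphi$. Thus, after integrating (10) against $w\varphi$, the terms on the right that do not contain $\ell$ sum to

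$$\int_t^\infty w\varphi\Big[\frac{t^2-z^2}{2}+z(z-t)\Big]dz=\frac12\int_t^\infty w\varphi\,(z-t)^2\,dz.$$

Now $\tau(z)\Delta(t,z)=w(z)\big[|g(z)-g(t)|^2-(z-t)^2\big]$. Applying Fubini's theorem to the remaining terms yields

$$\int_t^\infty\tau\,\Delta(t,z)\varphi\,dz\le-2\int_t^\infty\ell'(y)\Big[\int_y^\infty w\varphi+(y-t)\int_y^\infty w'\varphi\Big]dy. \tag{12}$$

*The cancellation.* Adding (9) and (12) gives

$$A_+(t)\le-\chi(t)\ell'(t)+\int_t^\infty\ell'(y)\Lambda(y)\,dy,$$

where

$$\Lambda(y)=(1-\tau)\varphi-y\chi-2\int_y^\infty w\varphi-2(y-t)\int_y^\infty w'\varphi.$$

Direct differentiation and (8) show that

$$\Lambda'=\tau'\varphi-\chi-2\int_y^\infty w'\varphi,\qquad \Lambda''=\big(\tau''-y\tau'+1-\tau+2w'\big)\varphi=0.$$

So $\Lambda$ is affine. It tends to zero at infinity, and therefore vanishes identically. We conclude that $A_+(t)\le-\chi(t)\ell'(t)$, which proves the lemma. □

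**Step 4: Bound $\Delta$ across a threshold.** Lemma 2 controls only one side of each point. A maximum principle shows that this is enough.

**Lemma 3.** *For every $t\in\mathbb R$,*

$$G(t):=\int_{-\infty}^t\int_t^\infty\Delta(y,z)\,\varphi(y)\varphi(z)\,dz\,dy\le0.$$

*Proof.* The function $G$ tends to zero at $\pm\infty$, and $G'=\varphi\,(A_+-A_-)$. If $G$ is positive somewhere, it has a positive maximum at some $t$. There $A_+(t)=A_-(t)$, and Lemma 2 shows that this common value is nonpositive. The second inequality in (7) then gives

$$G(t)\le\Phi(t)A_+(t)+(1-\Phi(t))A_-(t)\le0,$$

a contradiction. □

**Step 5: Sum over the thresholds.** In the variable $Z$, the cells are intervals $I_1,\dots,I_k$ separated by thresholds $t_1<\dots<t_{k-1}$. Let

$$p_j=\mathbb P(Z\in I_j),\qquad \xi_j=\mathbb E[Z\mid Z\in I_j],\qquad c_j=\mathbb E[g(Z)\mid Z\in I_j].$$

The two sides of (3) are $\sum_{i<j}p_ip_j|c_j-c_i|^2$ and $\sum_{i<j}p_ip_j(\xi_j-\xi_i)^2$.

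Let $Z'$ be an independent copy of $Z$. For $i<j$, write $\mathbb E_{ij}$ for expectation given $Z'\in I_i$ and $Z\in I_j$. By Cauchy–Schwarz,

$$\begin{aligned}
|c_j-c_i|^2&\le\mathbb E_{ij}[Z-Z']\;\mathbb E_{ij}\frac{|g(Z)-g(Z')|^2}{Z-Z'}\\
&=(\xi_j-\xi_i)^2+(\xi_j-\xi_i)\,\mathbb E_{ij}\Delta(Z',Z).
\end{aligned}$$

Multiply by $p_ip_j$ and sum over $i<j$. Expanding $\xi_j-\xi_i=\sum_{i\le n<j}(\xi_{n+1}-\xi_n)$ in the last term gives

$$\sum_{i<j}p_ip_j|c_j-c_i|^2\le\sum_{i<j}p_ip_j(\xi_j-\xi_i)^2+\sum_{n=1}^{k-1}(\xi_{n+1}-\xi_n)\,G(t_n).$$

The final sum is nonpositive by Lemma 3. This proves Proposition 1. □

**Proof of Theorem 1.** Fix the seed. A history $h=(y_1,\dots,y_{i-1})$ of positive probability confines $X$ to an intersection of slabs. Given $h$, the vector $X$ is therefore strongly log-concave.

Let $Q_h^*$ be the quantizer of a standard normal variable whose cells have the same labels, order and probabilities as those of round $i$ given $h$. Write $D_h=\operatorname{mmse}(Z\mid Q_h^*(Z))$.

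The martingale $M_i=\mathbb E[X\mid Y_1,\dots,Y_i]$ has orthogonal increments. Proposition 1 gives

$$\mathbb E\big[|M_i-M_{i-1}|^2\;\big|\;Y_{<i}=h\big]\le1-D_h.$$

Summing over the rounds,

$$\operatorname{Var}(\mathbb E[X\mid Y])\le d-\sum_{i=1}^d\mathbb E\,D_{Y_{<i}}. \tag{13}$$

Define the coordinatewise encoder by $Y_i^*=Q^*_{Y^*_{<i}}(X_i)$. Since $X_i$ is independent of $Y^*_{<i}$, induction shows that $Y^*$ and $Y$ have the same law. Each value of $Y^*$ confines $X$ to a box, on which the coordinates remain independent. Hence

$$\operatorname{mmse}(X\mid Y^*)=\sum_{i=1}^d\mathbb E\,D_{Y_{<i}}.$$

Together with (1) and (13), this proves (2) after averaging over the seed.

For (i), note that $D_h\ge\mathcal C(\varphi,k_i)$ in round $i$. For (ii), choose a round uniformly at random and draw the seed and the preceding history. The resulting random quantizer $Q_h^*$ has average error at most $D$. By the chain rule, its average entropy is $H(Y)/d$. Thus $H(Y)/d\ge\mathcal R(D)$.

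Lloyd–Max quantization of each coordinate attains (i). Applying a nearly optimal random quantizer to each coordinate approaches (ii). □

The proof of (13) used only that $X$ is strongly log-concave. We need this generality in the next section.

## 3 Application to TurboQuant

TurboQuant is judged by its expected error on a worst-case normalized input. We allow a small tolerance $\delta$ in the normalization. Define

$$\mathcal M(d,k,\delta)=\inf\ \sup_{1-\delta\le|x|\le1}\mathbb E|x-\hat x|^2.$$

The infimum runs over all decoders and all randomized adaptive encoders with $d$ rounds and at most $k$ cells per round.

**Corollary 1.** *For $d\ge3$, $k\ge1$ and $0<\delta\le1$,*

$$\mathcal C(\varphi,k)-\frac{6}{\sqrt{\delta d}}\;\le\;\mathcal M(d,k,\delta)\;\le\;\mathcal C(\varphi,k)+3\delta.$$

*The mean-squared-error version of TurboQuant satisfies the upper bound. For each fixed $k$, it is therefore asymptotically minimax in this class as $\delta\to0$ and $\delta d\to\infty$.*

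*Proof.* Let $\Theta$ be uniform on the unit sphere, so that $\Theta_1$ has the Beta density $f_d(x)\propto(1-x^2)^{(d-3)/2}$. TurboQuant has error $d\,\mathcal C(f_d,k)$ on every unit vector. Write $Z=R\Theta_1$, with $R$ independent of $\Theta$ and $\mathbb ER^2=d$. Conditioning on $R$ gives

$$\mathcal C(\varphi,k)\ge d\,\mathcal C(f_d,k).$$

Distance to the rotated product codebook is $1$-Lipschitz. The error on the shell is thus at most $(\sqrt{\mathcal C(\varphi,k)}+\delta)^2$, which proves the upper bound.

For the lower bound, put $\varepsilon=(\delta d)^{-1/2}$. We may assume $\varepsilon\le1/2$. Let $X$ be a standard Gaussian conditioned on $|X|\le r$, where $r^2=(1-\varepsilon)d$, and use $x=X/r$ as the input. The density of $|x|$ on $[0,1]$ is proportional to

$$s^{\varepsilon d-1}\big(se^{-s^2/2}\big)^{r^2}.$$

The second factor is increasing, so $\mathbb P(|x|\le s)\le s^{\varepsilon d}$. It follows that

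$$\mathbb E|x|^2\ge1-\frac{2}{\varepsilon d}\ge1-2\varepsilon,\qquad \mathbb P(|x|<1-\delta)\le e^{-1/\varepsilon}\le\frac\varepsilon2.$$

Since $X$ is centered and strongly log-concave, (1) and (13) give

$$\mathbb E|x-\hat x|^2\ge1-2\varepsilon-\frac{1-\mathcal C(\varphi,k)}{1-\varepsilon}\ge\mathcal C(\varphi,k)-4\varepsilon.$$

Projecting $\hat x$ onto the unit ball cannot increase the error, so we may assume $|x-\hat x|^2\le4$. Inputs outside the shell then contribute at most $2\varepsilon$ to the expectation. The worst-case error on the shell is at least $\mathcal C(\varphi,k)-6\varepsilon$. □

The table compares the limit in Corollary 1 with Shannon's bound, for $k=2^b$.

| **Bit-width $b$** | **Shannon bound** | **Limit of $\mathcal M$** |
|---|---|---|
| 1 | 0.25 | 0.363 |
| 2 | 0.0625 | 0.117 |
| 3 | 0.0156 | 0.0345 |
| 4 | 0.0039 | 0.0095 |
| $b\to\infty$ | $4^{-b}$ | $\sim\frac{\sqrt3\pi}{2}\,4^{-b}$ |

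The lower bound is informative only when $\delta d$ is large. We make no claim for $\delta=0$.

## 4 Application to correlated Gaussian sources

Feedback is mainly used when the source is correlated or the error is weighted. A positive definite weight can be absorbed into the covariance by a linear change of variables, which preserves the class of adaptive encoders. It is therefore enough to treat a general covariance. Entropies in this section are in bits.

**Corollary 2.** *Let $X\sim N(0,\Sigma)$ with $\Sigma\succeq\lambda I_d$, and let $0<D<\lambda$. Put $\eta=\sqrt{D/\lambda}$. Every adaptive encoder with $d$ rounds and $\operatorname{mmse}(X\mid Y)\le dD$ satisfies*

$$\frac{H(Y)}d\ge\frac12\log_2\frac{(\det\Sigma)^{1/d}}{D}+\Big[\mathcal R(\eta)+\frac12\log_2\frac{\eta}{1+\eta}\Big]. \tag{14}$$

*The bracket depends only on $\eta$ and tends to $\frac12\log_2(\pi e/6)$ as $\eta\to0$.*

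*Proof.* Let $\hat X=\mathbb E[X\mid Y]$, and let $K$ be the covariance matrix of $X-\hat X$. It is positive definite, with $\operatorname{tr}K\le dD$ and hence $\det K\le D^d$. Introduce

$$W=X+N,$$

where $N$ is an independent centered Gaussian with covariance $K/\eta$.

Given $W$, the vector $X$ is Gaussian with covariance $P$, where $P^{-1}=\Sigma^{-1}+\eta K^{-1}$. Thus $X'=P^{-1/2}(X-\mathbb E[X\mid W])$ is standard Gaussian and independent of $W$. If we include $W$ in the seed, $Y$ is the output of an adaptive encoder for $X'$.

The estimator $(\hat X+\eta W)/(1+\eta)$ of $X$ has error covariance $K/(1+\eta)$. Therefore

$$\operatorname{mmse}(X'\mid Y,W)\le\frac{\operatorname{tr}(P^{-1}K)}{1+\eta}\le\frac{d(\eta^2+\eta)}{1+\eta}=d\eta.$$

Theorem 1(ii) gives $H(Y\mid W)\ge d\,\mathcal R(\eta)$.

Next, $W$ is Gaussian with covariance at least $\Sigma$, while $W-\hat X$ has covariance $(1+1/\eta)K$. Gaussians maximize differential entropy at fixed covariance, so

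$$I(Y;W)\ge\frac12\log_2\frac{\det\Sigma}{(1+1/\eta)^d\det K}.$$

Since $H(Y)=H(Y\mid W)+I(Y;W)$, this proves (14).

For the limit, let $\mathcal R_1$ be defined like $\mathcal R$ but with deterministic quantizers. The theorem of Gish and Pierce [13] (see [14] for a rigorous treatment) states that

$$\mathcal R_1(s)=\tfrac12\log_2\frac{\pi e}{6s}+o(1)\qquad(s\to0).$$

Fix $\varepsilon>0$ and consider the tangent at $s=\eta$ to the convex function $\frac12\log_2\frac{\pi e}{6s}-\varepsilon$. Its zero tends to $0$ with $\eta$. For small $\eta$ this line therefore lies below $\mathcal R_1$ everywhere, and by averaging it lies below $\mathcal R$. Since also $\mathcal R\le\mathcal R_1$, the same asymptotic formula holds for $\mathcal R$. □

The first term in (14) is Shannon's rate–distortion function. Entropy-coded scalar quantization of the principal components exceeds it by $\frac12\log_2(\pi e/6)+o(1)$ bit per coordinate as $D/\lambda\to0$. Corollary 2 shows that this excess is optimal among all adaptive encoders with $d$ rounds and all decoders, uniformly in $d$ and $\Sigma$.
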